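# The limits of maximin share guarantees for two types of items

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wong and Zhang proved that maximin share (MMS) allocations exist for two types of items under additive valuations, and proposed studying more general valuations. We give lower bounds for this problem, together with matching guarantees. For two types of goods or two types of chores, their theorem survives one non-additive agent but, for every number of agents $n\ge2$, not two. Exact MMS allocations do exist if all valuations are quasiconcave or all are quasiconvex, and no further monotone valuation can be added to the first class. The best approximation ratios that hold for all $n$ are exactly $3/4$ for submodular goods, $4/3$ for submodular chores, $1/2$ for XOS or subadditive goods, and $2$ for XOS or subadditive chores.

## 1 Introduction

The *maximin share* (MMS) of an agent is the value she can secure by dividing the items into $n$ bundles and keeping the worst [Budish, 2011]. An allocation that gives all $n$ agents their shares need not exist, even under additive valuations [Kurokawa et al., 2018]. Chen, Wong and Zhang [2026] recently showed that it does exist when valuations are additive and the items come in only two types. They close by suggesting the study of valuations $f(x,y)$ that depend non-additively on the numbers $x,y$ of items of each type.

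Such valuations arise naturally. Suppose that a team divides day shifts and night shifts. One worker tires of repetition and prefers a mixture, while another dislikes changing her routine and prefers to specialise. Preferences of the first kind are modelled by *quasiconcave* valuations, and those of the second kind by *quasiconvex* valuations. Additive valuations belong to both classes.

We show that either class alone admits MMS allocations, but that one agent of each kind can rule them out. The same conflict determines the optimal approximation ratios for the standard complement-free classes.

### 1.1 Contributions

For two types of goods or two types of chores, with monotone valuations, we prove the following.

- MMS allocations exist if all valuations are quasiconcave, or if all are quasiconvex (Theorem 1).
- They exist if all agents but one are additive. For every $n\ge 2$, two non-additive agents can rule them out (Theorem 2).
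- Every valuation that is not quasiconcave occurs in an instance with no MMS allocation in which all other agents are quasiconcave (Theorem 3).
- The optimal ratios that hold for all $n$ are those in the table below (Theorem 4).

| | Submodular | XOS | Subadditive |
|---|---|---|---|
| Goods | $3/4$ | $1/2$ | $1/2$ |
| Chores | $4/3$ | $2$ | $2$ |

The ratios for chores are tight for every $n\ge2$, and those for goods are tight for every even $n$. We do not determine the ratios for goods at a fixed odd $n$.

The main technical step is the quasiconvex case of Theorem 1. It is also what shows that the $4/3$ bound and the two-agent threshold are tight. Section 6 treats mixed items and shows that both cases of Theorem 1 fail with three types of goods.

**Closest work.** Zhang [2026] extends the additive result, for goods and for chores, to personalised bivalued valuations, which are still additive. Ghodsi et al. [2022] prove impossibility bounds of $3/4$ for submodular goods and $1/2$ for XOS goods with no restriction on item types. We show that two types suffice for these bounds, and that with two types they are attained. For $n=2$, our examples are variants of the well-known four-item example with rows and columns (see Feige [2026]), in which we make the items of each row identical.

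### 1.2 Further related work

**Few types of items.** For two types and additive valuations, EFX allocations exist for goods [Gorantla et al., 2023] and for chores [Aziz et al., 2023]. Feige and Grinberg [2026] obtain exact MMS allocations for sufficiently many additive agents when the number of types, the integer item values and the sizes of MMS bundles are bounded.

**Approximations.** For unrestricted goods, the optimal submodular ratio lies between $10/27$ [Ben Uziahu and Feige, 2023] and $2/3$ [Kulkarni et al., 2023]. The guarantees recorded in [arXiv:2612.31277] are $5/16$ for XOS and $1/8$ for subadditive valuations, against an impossibility bound of $1/2$. The ratio $1/2$ is attained for at most four subadditive agents [Christodoulou et al., 2025]. For unrestricted submodular chores, no constant ratio is possible [Li et al., 2023].

## 2 Preliminaries

There are $n$ agents, $a$ items of Type A and $b$ items of Type B. Write $M=(a,b)$. A *bundle* is a point $z=(x(z),y(z))$ of
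$$\Omega=\{0,\dots,a\}\times\{0,\dots,b\}.$$
A *partition*, or *allocation*, is a list of $n$ bundles with sum $M$. Inequalities between points are coordinatewise, sums of sets are Minkowski sums, and $u_+=\max(u,0)$.

Agent $i$ has a valuation $v_i:\Omega\to\mathbb R$ with $v_i(0,0)=0$. Until Section 6, either all valuations are nondecreasing (*goods*, $\varepsilon=1$) or all are nonincreasing (*chores*, $\varepsilon=-1$). For chores, $d_i=-v_i$ is the disutility.

**Maximin share.** Let
$$\mathrm{MMS}_i=\max_{X_1+\dots+X_n=M}\ \min_j v_i(X_j),$$
and for chores let $\mu_i=-\mathrm{MMS}_i$. An allocation is *MMS* if $v_i(X_i)\ge \mathrm{MMS}_i$ for all $i$. It is *$\rho$-MMS* if, for all $i$, we have $v_i(X_i)\ge\rho\,\mathrm{MMS}_i$ (goods) or $d_i(X_i)\le\rho\mu_i$ (chores).

**Valuation classes.** A set $S\subseteq\mathbb Z^2$ is *lattice convex* if $S=\operatorname{conv}(S)\cap\mathbb Z^2$. A valuation $v$ is *quasiconcave* if every set $\{v\ge t\}$ is lattice convex, and *quasiconvex* if every set $\{v<t\}$ is lattice convex. Restrictions of concave and convex functions, respectively, are examples. These two terms refer to $v$ even for chores.

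The next three terms refer to the nondecreasing function $f=v_i$ for goods and $f=d_i$ for chores. The function $f$ is:

- *submodular* if $f(z+(1,0))-f(z)$ and $f(z+(0,1))-f(z)$ are nonincreasing in $z$;
- *XOS* if, as a function of the set of items, it is a maximum of nonnegative additive functions;
- *subadditive* if $f(z+z')\le f(z)+f(z')$.

Each of these classes is contained in the next.

## 3 Technique overview

**Geometric formulation.** Call $U\subseteq\Omega$ an *acceptance set* if $z\in U$, $z'\in\Omega$ and $\varepsilon(z'-z)\ge0$ imply $z'\in U$. The sets $U_i=\{v_i\ge\mathrm{MMS}_i\}$ are acceptance sets, and an MMS allocation exists exactly when $M\in\sum_iU_i$. As Chen et al. observe, averaging the bundles of an MMS partition gives
$$M/n\in\operatorname{conv}U_i. \tag{1}$$

**Observation 1.** *If $U\subseteq \Omega$ is closed under increasing (or decreasing) one coordinate within $\Omega$, then so is $\operatorname{conv}U$ within $\operatorname{conv}\Omega$.*

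*Proof.* In a convex combination of points of $U$, replace that coordinate of every point by its largest (or smallest) possible value. Then interpolate between the two combinations. ∎

**Integer decomposition.** Chen et al. use the unimodular triangles of McCormick et al. [1997], which decompose a point within one polygon. We decompose across all the polygons at once. The argument is the classical one showing that the multiple-choice knapsack relaxation needs only one fractional class [Sinha and Zoltners, 1979]. Zhang [2026] also rounds convex envelopes, by a different method.

**Lemma 1.** *Let $U_1,\dots,U_k\subseteq\Omega$ be lattice convex, each closed under increasing $y$ or closed under decreasing $y$. If $T\in\Omega$ lies in $\sum_i\operatorname{conv}U_i$, then $T\in\sum_iU_i$.*

*Proof.* Suppose first that some set is closed under increasing $y$. Let $g_i(x)$ be the least $y$ with $(x,y)\in\operatorname{conv}U_i$. This function is piecewise linear. At its breakpoints, including the ends of its domain, both $x$ and $g_i(x)$ are integers.

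Minimise $\sum_i g_i(x_i)$ subject to $\sum_ix_i=x(T)$. The minimum is at most $y(T)$. Choose a minimiser with as many $x_i$ at breakpoints as possible. If two were not at breakpoints, we could shift them by opposite amounts, without increasing the objective, until one reached a breakpoint. So at most one is not at a breakpoint.

It follows that all $x_i$ are integers and at most one $g_i(x_i)$ is fractional. Hence
$$\sum_i\lceil g_i(x_i)\rceil=\Big\lceil\sum_i g_i(x_i)\Big\rceil\le y(T).$$
The point $(x_i,\lceil g_i(x_i)\rceil)$ lies in $\operatorname{conv}U_i$, and therefore in $U_i$. This follows from Observation 1 if $U_i$ is closed under increasing $y$, and otherwise from $g_i=0$. Add the missing Type B items to a point whose set is closed under increasing $y$.

If all sets are closed under decreasing $y$, use the greatest $y$ instead, maximise, round down, and remove the surplus. ∎

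**Prices.** A *rate* is a real number $s$ with $\varepsilon s>0$. For $z\in\mathbb R^2$ and nonempty $U\subseteq \Omega$, put
$$\langle s,z\rangle=s\,x(z)+\varepsilon\,y(z),\qquad e(U,s)=\min_{z\in U}\langle s,z\rangle .$$
We call $\langle s,z\rangle$ the *price* of $z$. A family $(U_1,\dots,U_n)$ is *affordable at $s$* if $\sum_ie(U_i,s)\le\langle s,M\rangle$.

**Lemma 2.** *If a family of nonempty lattice convex acceptance sets is affordable at every rate, then $M\in\sum_iU_i$.*

*Proof.* Let $C=\sum_i\operatorname{conv}U_i$. If $M\notin C+\varepsilon\mathbb R^2_{\ge0}$, separation gives a vector $p$ with $\varepsilon p\ge0$ and $p\cdot M<\min_{z\in C}p\cdot z$. Since $C$ is compact, we may perturb and rescale $p$ to the form $(s,\varepsilon)$ for a rate $s$. This contradicts affordability.

So there are $z_i\in\operatorname{conv}U_i$ with $\varepsilon(M-\sum_iz_i)\ge0$. By Observation 1 we may add the missing goods or remove the surplus chores, which gives $M\in C$. Apply Lemma 1. ∎

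**Observation 2.** *Let $r,s$ be rates and let $\langle r,D\rangle\le0$. If $(s-r)\,x(D)\le0$ or $(s-r)\,y(D)\ge0$, then $\langle s,D\rangle\le0$.*

*Proof.* We have $s/r>0$ and
$$\langle s,D\rangle=\langle r,D\rangle+(s-r)\,x(D)=\frac sr\langle r,D\rangle-\frac{s-r}{|r|}\,y(D).\qquad ∎$$

## 4 Exact MMS allocations

**Theorem 1.** *For two types of goods or two types of chores, an MMS allocation exists if (i) all valuations are quasiconcave, or (ii) all valuations are quasiconvex.*

Part (i) follows from (1) and Lemma 1. Part (ii) is the case $U_i=\{v_i\ge\mathrm{MMS}_i\}$ of the following statement.

**Proposition 1.** *Let $U_1,\dots,U_n$ be acceptance sets whose complements in $\Omega$ are lattice convex. If each $U_i$ contains all bundles of some partition, then $M\in\sum_iU_i$.*

**Overview of the proof.** We cover each agent's partition by $n$ half-planes that she accepts. We then try to select one half-plane per agent so that Lemma 2 applies. Two lexicographic orders guide the selection. (Such orders also appear in the study of lattice convexity by Brlek et al. [2009].)

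**Ordering of half-planes.** A *half-plane of rate $r$* is a nonempty set $H=\{z\in\Omega:\langle r,z\rangle\ge\tau\}$. It is a lattice convex acceptance set.

Write $G\succeq_{\rm col}H$ if the sequence of column sizes $(|G\cap\{x=j\}|)_{j=0,\dots,a}$ is lexicographically at least that of $H$. Define $\succeq_{\rm row}$ likewise, using the rows $y=0,\dots,b$. Both relations are total and transitive. Within a single row or column, any two acceptance sets are nested.

**Lemma 3.** *Let $G,H$ be half-planes, let $H$ have rate $r$, and let $X\in H$.*

1. *If $G\succeq_{\rm col}H$, some $W\in G$ has $x(W)\le x(X)$ and $\langle s,W\rangle\le\langle s,X\rangle$ for all rates $s\ge r$.*
2. *If $G\succeq_{\rm row}H$, some $W\in G$ has $y(W)\le y(X)$ and $\langle s,W\rangle\le\langle s,X\rangle$ for all rates $s\le r$.*

*Proof.* If $X\in G$, take $W=X$. Otherwise the first column (respectively, row) in which $G$ and $H$ differ comes no later than that of $X$. It contains a point $W\in G\setminus H$, and so $\langle r,W\rangle<\langle r,X\rangle$. Apply Observation 2 to $D=W-X$. ∎

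The next lemma redistributes two bundles between two agents.

**Lemma 4.** *Let $H,H',L,R$ be half-planes with $L\succeq_{\rm col}H,H'$ and $R\succeq_{\rm row}H,H'$. Let $X\in H$, $X'\in H'$ and $S=X+X'\in\Omega$. Then $S$ is the sum of a point of $L\cup R$ and a point of $H\cup H'$.*

*Proof.* By symmetry, assume that the rates of $H,H'$ satisfy $r\le r'$. Lemma 3 gives $W\in L$ and $W'\in R$ with $x(W)\le x(S)$, $y(W')\le y(S)$ and
$$\langle r',S-W\rangle\ge\langle r',X'\rangle,\qquad \langle r,S-W'\rangle\ge\langle r,X\rangle. \tag{2}$$
If $y(W)\le y(S)$, then $S-W\in H'$ and we are done. If $x(W')\le x(S)$, then $S-W'\in H$ and we are done. So assume that both fail, and put $E=(x(S),0)$ and $F=(0,y(S))$. Note that $E+F=S$.

*Goods.* Since $E\ge S-W$ and $F\ge S-W'$, (2) gives $E\in H'$ and $F\in H$. Column $0$ of $L$ contains column $0$ of $H$, so $F\in L$.

*Chores.* Since $F\le W$ and $E\le W'$, we have $F\in L$ and $E\in R$. It remains to place one of $E,F$ in $H\cup H'$. The points $X,X'$ lie in the rectangle with corners $0,E,S,F$ and are symmetric about its centre. So one of them is coordinatewise at least some point of the segment $EF$. Prices are linear and decreasing in both coordinates, so the half-plane of that bundle contains $E$ or $F$. ∎

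*Proof of Proposition 1.* Let $X\in U_i$ and $K=\Omega\setminus U_i$. By lattice convexity and Observation 1, $X\notin\operatorname{conv}K-\varepsilon\mathbb R^2_{\ge0}$. Separating and perturbing as in Lemma 2 gives a rate $r$ with $\langle r,z\rangle<\langle r,X\rangle$ for all $z\in K$. (If $K$ is empty, any rate works.) The half-plane $\{z\in\Omega:\langle r,z\rangle\ge\langle r,X\rangle\}$ then lies in $U_i$.

Thus agent $i$ has a partition $X_{i,1},\dots,X_{i,n}$ and half-planes $H_{i,k}$ with $X_{i,k}\in H_{i,k}\subseteq U_i$. Index them so that their rates satisfy $r_{i,1}\le\dots\le r_{i,n}$. Among these half-planes, let $L_i$ be greatest under $\succeq_{\rm col}$ and let $R_i$ be greatest under $\succeq_{\rm row}$.

**Ordering of agents.** Number the agents so that $L_1\succeq_{\rm col}\dots\succeq_{\rm col}L_n$. For $1\le t\le n$, choose $\pi(t)\in\{t,\dots,n\}$ with $R_{\pi(t)}$ least under $\succeq_{\rm row}$. Every half-plane $H$ of agent $\pi(t)$ then satisfies
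$$L_k\succeq_{\rm col}H\quad(k\le t),\qquad R_k\succeq_{\rm row}H\quad(k\ge t). \tag{3}$$

Fix $t$ and let $s_t=r_{\pi(t),t}$. By (3) and Lemma 3, there are points
$$W_k\in L_k\ \ (k<t),\qquad W_k\in R_k\ \ (k>t),\qquad W^L\in L_t,\quad W^R\in R_t$$
with the following prices at rate $s_t$. Each $W_k$ costs at most as much as $X_{\pi(t),k}$, and $W^L,W^R$ each cost at most as much as $X_{\pi(t),t}$. The remainder $V_t=M-\sum_{k\ne t}W_k$ therefore satisfies
$$\langle s_t,V_t\rangle\ge\langle s_t,X_{\pi(t),t}\rangle\ge\max\{\langle s_t,W^L\rangle,\langle s_t,W^R\rangle\}. \tag{4}$$

**Case 1:** $V_t\ge0$ for some $t$.

By (4), $V_t\in H_{\pi(t),t}$. Give $W_k$ to each agent $k\notin\{t,\pi(t)\}$. If $\pi(t)=t$, give $V_t$ to agent $t$. Otherwise, $V_t$ and $W_{\pi(t)}$ both lie in half-planes of agent $\pi(t)$. By (3) and Lemma 4, their sum splits into a bundle in $L_t\cup R_t\subseteq U_t$ and a bundle in $U_{\pi(t)}$.

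**Case 2:** Every $V_t$ has a negative coordinate.

For $0\le t\le n$, let $\mathcal F_t=(L_1,\dots,L_t,R_{t+1},\dots,R_n)$. By Lemma 2, it suffices to find one $\mathcal F_t$ that is affordable at every rate.

Suppose that $x(V_t)<0$. The vector
$$D=W^L-V_t=W^L+\sum_{k\ne t}W_k-M$$
has $x(D)>0$, and $\langle s_t,D\rangle\le0$ by (4). By Observation 2, $\mathcal F_t$ is affordable at every $s\le s_t$. If $y(V_t)<0$, the same argument with $W^R$ shows that $\mathcal F_{t-1}$ is affordable at every $s\ge s_t$.

Now let $t$ be the largest index with $x(V_t)<0$, or let $t=0$ if there is none. If $t<n$, then $y(V_{t+1})<0$. So $\mathcal F_t$ is affordable at $s\le s_t$ when $t\ge1$, and at $s\ge s_{t+1}$ when $t<n$. Let $s$ be any remaining rate.

**Case 2a:** $t=n$ or $t=0$.

If $t=n$, then $s>s_n$, so $s$ exceeds every rate of agent $\pi(n)$. By (3) and Lemma 3, $e(L_k,s)\le\langle s,X_{\pi(n),k}\rangle$ for every $k$. Summing gives affordability. If $t=0$, then $s$ is below every rate of agent $\pi(1)$, and we argue likewise with the $R_k$.

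**Case 2b:** $0<t<n$, so that $s_t<s<s_{t+1}$.

Put
$$c_L=\max_{k\le t}e(L_k,s),\qquad c_R=\max_{k>t}e(R_k,s).$$
Consider any bundle in the partition of $\pi(t)$ or of $\pi(t+1)$. By (3) and Lemma 3, its price at $s$ is at least $c_L$ if its half-plane has rate at most $s$, and at least $c_R$ if that rate is at least $s$. In particular, its price is at least $\min(c_L,c_R)$.

If $c_L\ge c_R$, use the partition of $\pi(t)$, whose first $t$ rates are at most $s_t<s$. If $c_L<c_R$, use the partition of $\pi(t+1)$, whose last $n-t$ rates are at least $s_{t+1}>s$. Either way,
$$\langle s,M\rangle\ge t\,c_L+(n-t)\,c_R,$$
so $\mathcal F_t$ is affordable at $s$. ∎

## 5 Lower bounds and their tightness

### 5.1 One non-additive agent, but not two

**Theorem 2.** *Let $n\ge2$, and consider two types of goods or two types of chores.*

1. *If all agents but one are additive, an MMS allocation exists.*
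2. *In both settings, some instance with one quasiconvex agent, one quasiconcave agent and $n-2$ additive agents has no MMS allocation.*

*Proof.* (1) Let agents $2,\dots,n$ be additive. For these agents, both $U_i=\{v_i\ge\mathrm{MMS}_i\}$ and its complement are lattice convex. Let
$$S=\Big\{z\in\Omega: M-z\in\sum_{i\ge2}U_i\Big\}$$
be the set of bundles that they can leave to agent 1. If $z$ is an integer point of $\operatorname{conv}S$, then $M-z\in\sum_{i\ge2}\operatorname{conv}U_i$, so $z\in S$ by Lemma 1. Thus $S$ is lattice convex. Also $\Omega\setminus S$ is an acceptance set, because agents $2,\dots,n$ remain satisfied with more goods or fewer chores.

Suppose that an MMS partition of agent 1 has no bundle in $S$. Proposition 1, applied to $\Omega\setminus S,U_2,\dots,U_n$, gives an allocation with $X_1\notin S$ and $X_i\in U_i$ for all $i\ge2$. This contradicts the definition of $S$. So agent 1 can take a bundle of her MMS partition while everyone else is satisfied.

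(2) Let $M=(n,n(n-1))$. To bound the shares, agent 1 uses the partition into $(n,0)$ and $n-1$ copies of $(0,n)$. Every other agent uses $n$ copies of $(1,n-1)$. In both instances below, $v_1$ is convex and $v_2$ is concave.

*Goods.* Take
$$v_1=\max(x,y),\qquad v_2=\min((n-1)x,\,y),\qquad v_i=x+(n+1)y\quad(i\ge3).$$
The shares are at least $n$, $n-1$ and $n^2$, respectively. Agent 2 needs a bundle of at least $(1,n-1)$. Each agent $i\ge3$ needs $y\ge n-1$, since otherwise her value is at most $n+(n+1)(n-2)=n^2-2$. This leaves agent 1 at most $(n-1,n-1)$, which is worth less than $n$.

*Chores.* Take
$$d_1=\min(x+ny,\,nx+y),\qquad d_2=\max((n-1)x,\,y),\qquad d_i=3x+2y\quad(i\ge3).$$
The shares $\mu_i$ are at most $n$, $n-1$ and $2n+1$, respectively. In an MMS allocation, agent 1 takes at most $n$ chores, all of one type, and agent 2 takes at most $(1,n-1)$.

If agent 1 takes no Type B chore, at least $(n-1)^2>n(n-2)$ of them remain for the $n-2$ additive agents. Each of these agents can take at most $n$, a contradiction. If agent 1 takes no Type A chore, the chores remaining for the additive agents satisfy
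$$3x+2y\ \ge\ n(2n+1)-2n-(2n+1)\ >\ (n-2)(2n+1),$$
again a contradiction. ∎

### 5.2 Quasiconcavity cannot be relaxed

The next result is a maximal-domain theorem in the manner of Gul and Stacchetti [1999]. Here valuations are defined on all of $\mathbb Z^2_{\ge0}$ and are restricted to the items of each instance.

**Theorem 3.** *Let $v$ be a valuation for goods, or for chores, that is not quasiconcave. There is an instance with no MMS allocation in which one agent has valuation $v$ and all other agents have the same concave valuation.*

*Proof.* There are a threshold $t$ and an integer point $Q\in\operatorname{conv}\{v\ge t\}$ with $v(Q)<t$. Write $Q$ as a rational convex combination of points of $\{v\ge t\}$, with common denominator $n$. Take $n$ agents, $M=nQ$ and $v_1=v$. Then $\mathrm{MMS}_1\ge t$.

For goods, give the other agents the valuation $\min(x,x(Q))+\min(y,y(Q))$. Their share is $x(Q)+y(Q)$, so each needs at least $Q$. Agent 1 is left with at most $Q$.

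For chores, give them the disutility $(x-x(Q))_++(y-y(Q))_+$. Their share is $0$, so each takes at most $Q$. Agent 1 is left with at least $Q$.

In both cases her value is at most $v(Q)<t$. ∎

Together with Theorem 1(i), this characterises the classes of valuations for goods (or for chores) that contain the concave valuations used above. Such a class guarantees MMS allocations in all two-type instances if and only if all its members are quasiconcave.

### 5.3 Optimal approximation ratios

**Theorem 4.** *For two types of items and any number of agents, there always exists*

1. *a $3/4$-MMS allocation of goods with submodular valuations;*
2. *a $1/2$-MMS allocation of goods with subadditive valuations;*
3. *a $4/3$-MMS allocation of chores with submodular disutilities;*
4. *a $2$-MMS allocation of chores with subadditive disutilities.*

*Ratios (1) and (2) are optimal for every even $n$. Ratios (3) and (4) are optimal for every $n\ge2$. For these $n$, ratios (2) and (4) remain optimal within the XOS class.*

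We first bound how far such a function can fall inside the hull of one of its level sets.

**Lemma 5.** *Let $f:\Omega\to\mathbb R_{\ge0}$ be nondecreasing, let $t\ge0$, and let $Q$ be an integer point of $\operatorname{conv}\{f\ge t\}$. Then $f(Q)\ge3t/4$ if $f$ is submodular, and $f(Q)\ge t/2$ if $f$ is subadditive.*

*Proof.* The lowest point of the hull in the column of $Q$ lies on a segment $YZ$ with $f(Y),f(Z)\ge t$ and $x(Y)\le x(Q)\le x(Z)$. If $Q\ge Y$ or $Q\ge Z$, we are done. Otherwise $y(Z)\le y(Q)<y(Y)$ and $x(Q)<x(Z)$. Put
$$\alpha=\frac{x(Q)-x(Y)}{x(Z)-x(Y)},\qquad \beta=\frac{y(Q)-y(Z)}{y(Y)-y(Z)}.$$
Both lie in $[0,1]$, and $\alpha+\beta\ge1$ because $Q$ is on or above $YZ$.

A submodular $f$ is concave along rows and columns. In the axis-parallel rectangle spanned by $Y$ and $Z$, every corner except possibly the bottom-left one has value at least $t$. Interpolating along the top and bottom sides, and then along the column of $Q$, gives
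$$f(Q)\ge t\big(1-(1-\alpha)(1-\beta)\big)\ge t\big(1-\alpha(1-\alpha)\big)\ge 3t/4 .$$

For subadditive $f$, note that $\alpha\ge1/2$ implies $Z\le2Q$, and $\beta\ge1/2$ implies $Y\le2Q$. So $Y$ or $Z$ splits into two bundles that are each at most $Q$. Hence $t\le2f(Q)$. ∎

*Proof of Theorem 4.* We give the lower bounds first, and then the guarantees.

**Lower bounds for goods.** Choose positive integers $\ell,p,q$ with $\lfloor n/p\rfloor+\lfloor n\ell/q\rfloor\ge n$, and let $M=(n,n\ell)$. Agents $2,\dots,n$ have the submodular valuation $\min(x,1)+\min(y,\ell)$, and their share is $\ell+1$. Agent 1 has one of the valuations
$$f=1-(1-x/p)_+(1-y/q)_+\qquad\text{or}\qquad g=\max(x/p,\ y/q).$$
Here $g$ is XOS. The function $f$ is submodular: its marginal for Type A is $\frac1p\mathbf 1[x<p]\,(1-y/q)_+$, which is nonincreasing, and likewise for Type B.

Bundles $(p,0)$ and $(0,q)$ show that $\mathrm{MMS}_1\ge1$. In any allocation, either some agent $i\ge2$ receives at most $\ell/(\ell+1)$ of her share, or agent 1 receives at most $(1,\ell)$. For even $n$, take $(\ell,p,q)=(1,2,2)$. Then $\ell/(\ell+1)=1/2$, $f(1,1)=3/4$ and $g(1,1)=1/2$.

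**Lower bounds for chores.** Let $M=(n,n)$ and $d_1=\min(x,1)+\min(y,1)$, so that $\mu_1=1$. Give all other agents the submodular disutility $4-(2-x)_+(2-y)_+$, with share at most $3$. Alternatively, give them all the XOS disutility $\max(x,y)$, with share $1$.

If agent 1 receives both types, her disutility is $2$. Otherwise the other $n-1$ agents divide all $n$ chores of one type, and one of them receives at least two. Her disutility is $4$ in the first instance and at least $2$ in the second.

**Guarantees for goods.** Let $U_i=\operatorname{conv}\{v_i\ge\mathrm{MMS}_i\}\cap\mathbb Z^2$. By Observation 1 these are lattice convex acceptance sets, and their hulls contain $M/n$. Lemma 1 gives an allocation with $X_i\in U_i$ for all $i$. Lemma 5 gives the ratios $3/4$ and $1/2$.

**Guarantee for submodular chores.** Let
$$K_i=\operatorname{conv}\{d_i>4\mu_i/3\}\cap\mathbb Z^2,\qquad U_i=\Omega\setminus K_i.$$
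Then $U_i$ is an acceptance set with a lattice convex complement, and $d_i\le4\mu_i/3$ on $U_i$.

If $K_i$ is nonempty, apply Lemma 5 to $d_i$, with $t$ the least value of $d_i$ above $4\mu_i/3$. This gives $d_i\ge 3t/4>\mu_i$ on $K_i$. So $U_i$ contains every bundle of agent $i$'s MMS partition, and Proposition 1 supplies the allocation.

**Guarantee for subadditive chores.** Divide each type as evenly as possible. Every partition has a bundle with at least $\lceil a/n\rceil$ Type A chores, so $d_i(\lceil a/n\rceil,0)\le\mu_i$. The same holds for Type B, and subadditivity gives the ratio $2$. ∎

**Time complexity.** Given value queries, each share can be computed by dynamic programming over the number of bundles and their sum, in $O(n|\Omega|^2)$ operations. The same method finds an allocation meeting given value thresholds whenever one exists. All our guarantees can therefore be achieved in time polynomial in $n$ and $a+b$.

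## 6 Extension to mixed items and three types

We now drop the assumption that all items are goods or all are chores.

**Theorem 5.** *Suppose that there are two types of items, and that every valuation is quasiconcave and monotone in $y$, in a direction that may depend on the agent. Then an MMS allocation exists.*

*Proof.* The sets $U_i=\{v_i\ge\mathrm{MMS}_i\}$ satisfy (1) and the hypotheses of Lemma 1. ∎

This covers additive valuations with arbitrary signs. It thus contains the mixed-items existence theorem of Chen et al., without requiring the agents to agree on which type is a good.

The monotonicity assumption cannot be dropped. Take $M=(1,1)$ and the concave valuations $v_1=-|x-y|$ and $v_2=1-|x+y-1|$, whose shares are $0$ and $1$. Agent 2 needs exactly one item, which leaves agent 1 with value $-1$.

**Proposition 2.** *With three types of goods, both parts of Theorem 1 fail for two agents and four items.*

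*Proof.* Let the supply be $(2,1,1)$, and write bundles as $(x,y,z)$. Consider the concave pair and the convex pair
$$\big(x+2\min(y,z),\ \ \min(x,y+z)\big),\qquad \big(\max(x,y+z),\ \ x+2\max(y,z)\big).$$
In both, the partition $(2,0,0),(0,1,1)$ gives $\mathrm{MMS}_1\ge2$, so agent 1 needs $x=2$ or $y=z=1$. Agent 2 is then left with value $0$ in the first instance and at most $2$ in the second. The partition $(1,1,0),(1,0,1)$ shows that her shares are at least $1$ and $3$. ∎

## 7 Discussion

For two types of goods or two types of chores, exact MMS allocations exist when all agents prefer mixtures or all prefer to specialise. Combining the two kinds of preference produces the worst cases for submodular, XOS and subadditive valuations.

One gap remains: the optimal ratios for goods when $n$ is fixed and odd. Other parameters in the construction of Theorem 4 give the following bounds.

| Valuations | Odd $n$ | $(\ell,p,q)$ | Ratio at most |
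|---|---|---|---|
| Submodular | divisible by $3$ | $(2,3,3)$ | $7/9$ |
| Submodular | $n\ge5$ | $(3,2,5)$ | $4/5$ |
| XOS | $n\ge3$ | $(2,2,3)$ | $2/3$ |

We do not know whether these are tight. If they are, the optimal submodular ratio depends on $n$ modulo $6$. We also leave open whether the quasiconvex class can be enlarged.
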